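# The size of multiplier rules for two-level value function objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bilevel programs with linear data, the value function approach estimates subdifferentials by small systems of linear equations in nonnegative multipliers. We study how accurate any such system can be. We construct linear bilevel programs, with $n$ upper-level variables and polynomial encoding length, whose two-level value function is a norm. Every linear system that estimates its subdifferential at the origin within the factor $n^{1/4-\varepsilon}$ has size at least $2^{n^{\varepsilon/2}}$ for large $n$. Without convexity, the same bound holds for a centrally symmetric Fréchet subdifferential and the factor $n^{1/2-\varepsilon}$, and the exponent $1/2$ is optimal for such sets. No complexity assumption is used. The main tool is a representation theorem: if rational polytopes have vertices of polynomial encoding length and admit linear optimization by Boolean circuits of polynomial size, then their support functions are two-level value functions of linear bilevel programs of polynomial size.

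**Keywords.** bilevel programming, two-level value functions, optimality conditions, subdifferential estimates, extended formulations

**AMS subject classifications.** 90C31, 90C46, 90C60, 49J52, 52B12

## 1. Introduction.

We consider the optimistic bilevel program to

$$\text{minimize } \varphi_o(x)-\langle x^*,x\rangle \text{ subject to } x\in\mathbb R^n, \tag{1.1}$$

where $x^*$ is a given vector and

$$\varphi_o(x):=\min_y\{\langle c,y\rangle\mid y\in S(x)\},\qquad S(x):=\arg\min_y\{\langle d,y\rangle\mid Ax+By\le0\}. \tag{1.2}$$

The lower-level problem has $p$ constraints, and its optimal value is denoted by $\varphi(x)$. We call $(A,B,c,d)$ a *linear instance* if these data are rational and $S(x)$ is a singleton for every $x\in\mathbb R^n$. Its *size* is its binary encoding length. The two-level value function $\varphi_o$ is then piecewise linear and positively homogeneous. It coincides with its pessimistic counterpart, so our results apply to both formulations.

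Zemkoho [24] derived necessary optimality conditions for much more general programs from upper estimates of the basic subdifferential $\partial\varphi_o$; see also [7, 8]. For a linear instance, they imply that the origin can solve (1.1) only if there are $r,\beta,\gamma\ge0$ with

$$x^*=A^\top(\beta-\gamma),\qquad c+rd+B^\top\beta=0,\qquad rd+B^\top\gamma=0. \tag{1.3}$$

For a convex *classical* value function, conditions of this kind are also sufficient [24, Theorem 3.10]. The corresponding question for two-level value functions is set aside in [24], on the grounds that they are convex only when the lower level is unperturbed. As we shall see, they are convex in many other cases. We ask whether additional multipliers can make (1.3) exact, or nearly exact, at least in those cases.

A *linear multiplier rule* is a set of the form

$$\mathcal R=\bigcup_{j=1}^{l}\big\{x^*\;\big|\;C_jx^*+E_j\lambda+G_j\mu=b_j\text{ for some }\lambda\in\mathbb R^{N_j}_+\text{ and some }\mu\big\}. \tag{1.4}$$

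Its *size* is $N:=\sum_j(N_j+1)$. The coefficients are real numbers that may depend on $(A,B,c,d)$ in any way, but not on $x^*$. Thus (1.3) is a rule of size $2p+2$. The origin is a local solution of (1.1) exactly when $x^*$ belongs to the Fréchet subdifferential

$$\widehat\partial\varphi_o(0)=\{x^*\mid\langle x^*,x\rangle\le\varphi_o(x)\text{ for all }x\}.$$

We say that $\mathcal R$ has *accuracy* $\rho\ge1$ if

$$\widehat\partial\varphi_o(0)\subseteq\mathcal R\subseteq\rho\,\widehat\partial\varphi_o(0).$$

The first inclusion makes the rule a necessary optimality condition, and $\rho=1$ makes it sufficient as well. For convex $\varphi_o$, the Fréchet, basic and Clarke subdifferentials agree.

We show that accuracy $n^{1/4-\varepsilon}$ can require size $2^{n^{\varepsilon/2}}$ for instances of polynomial size in which $\varphi_o$ is a norm. Without convexity, the same is true of accuracy $n^{1/2-\varepsilon}$. The set $\widehat\partial\varphi_o(0)$ is symmetric about the origin in both examples, and for such sets accuracy $2\sqrt n$ is always attainable with size $O(n)$.

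Testing local optimality in linear bilevel programming is NP-hard [22], and further hardness and representation results for bilevel value functions are given in [4]. Such results do not give unconditional bounds for (1.4). They also do not reach the convex case, where $\varphi_o$ can be evaluated by linear programming and minimized by the ellipsoid method. Unconditional bounds come from the theory of extended formulations [23]. They are known for the matching polytope [21], for polyhedral approximations of spectrahedra [5, 11], and, with factors close to $\sqrt n$, for random convex bodies [18]. Bounds based on bounded independence, an ingredient of our last example, have recently appeared in [10].

The main task is therefore to realize a difficult set as the subdifferential of a *convex* two-level value function of a *small* instance. The closest work concerns the virtual extended formulations of Hertrich and Loho [15], studied further in [3], and the exact piecewise linear circuits for spanning trees and flows in [16]. Theorem 3.1 characterizes, up to polynomial changes in size, the polytopes that can be realized.

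Section 2 checks the hypotheses of [24] for our instances and shows how a lower-level problem can carry out a computation. Section 3 treats convex two-level value functions. Section 4 contains the bounds for approximate rules.

## 2. Tools from variational analysis and linear programming.

We write $a_+:=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, its unit ball is $\mathbb B$, and $\sigma_P$ is the support function of $P$. The basic subdifferential $\partial$ is the outer limit of $\widehat\partial$. For a linear instance, $S$ is piecewise linear and Lipschitz continuous.

We first place linear instances in the nonsmooth setting of [24].

**Proposition 2.1** (validity of the qualification conditions). *Consider a linear instance and put*

$$f(x,y):=\langle d,y\rangle+M\sum_{i=1}^p\big((Ax+By)_i\big)_+ .$$

*For large $M$, the unconstrained problem $\min_yf(x,y)$ has solution mapping $S$ and value function $\varphi$. In this form, the program satisfies all assumptions of Theorems 3.2, 3.3, 3.5 and 4.1 of [24] at the origin.*

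*Proof.* Let $M$ exceed every coordinate of every vertex of $\{\gamma\ge0\mid d+B^\top\gamma=0\}$. For each $x$, one of these vertices is dual optimal. Hence $f(x,y)\ge\varphi(x)$, with equality exactly at $y=S(x)$.

We represent the absence of constraints by the inequality $-1\le0$, so that the qualification conditions on the feasible set hold trivially. The function $f$ is jointly convex, the upper-level objective is linear, and all solution mappings equal the continuous mapping $S$. The mapping $u\mapsto\{(x,y)\mid f(x,y)-\varphi(x)+u\le0\}$ has a finite union of polyhedra as its graph and is therefore calm [20].

It remains to check [24, (3.3)], which requires that $(x^*,0)\in\partial(f-\varphi)(0,0)$ imply $x^*=0$. Take $(x_k^*,y_k^*)\in\widehat\partial(f-\varphi)(x_k,y_k)$ converging to $(x^*,0)$. Then $y_k^*\in\partial_yf(x_k,y_k)$. Only finitely many compact sets occur as values of $\partial_yf$, so this set contains zero for large $k$. Thus $y_k=S(x_k)$. Since $f-\varphi$ vanishes on the graph of $S$, the Fréchet inequality along that graph gives $\|x_k^*\|\le\operatorname{Lip}(S)\|y_k^*\|\to0$. □

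After multiplying the multipliers by $r$, the estimate in [24, Theorems 3.2 and 3.5] becomes (1.3) with the additional bounds $\beta_i,\gamma_i\le rM$. This is again a rule of size $O(p)$. All that we need about general rules is the following observation, essentially due to Yannakakis [23].

**Lemma 2.2** (factorization through a rule). *Let $\mathcal R$ have size $N$. There are functions $g_1,\dots,g_N\ge0$ on $\mathcal R$ with the following property. For every inequality $\langle v,\cdot\rangle\le\alpha$ valid on $\mathcal R$, there are numbers $h_i\ge0$ such that*

$$\alpha-\langle v,x^*\rangle=\sum_{i=1}^Ng_i(x^*)h_i\quad\text{for all }x^*\in\mathcal R .$$

*Proof.* Assign to each $x^*\in\mathcal R$ a branch $j$ of (1.4) and a multiplier $\lambda(x^*)$. For a nonempty branch, linear programming duality gives $w$ with $C_j^\top w=v$, $E_j^\top w\ge0$, $G_j^\top w=0$ and $\langle b_j,w\rangle\le\alpha$. At the points assigned to this branch,

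$$\alpha-\langle v,x^*\rangle=(\alpha-\langle b_j,w\rangle)+\langle E_j^\top w,\lambda(x^*)\rangle .$$

Take as the $g_i$ the constant $1$ and the coordinates of $\lambda$ on these points, extended by zero, for each $j$. □

We now turn to the construction of instances. Let $D(z,a_0,\dots,a_l)$ denote the unique solution $\lambda$ of

$$\lambda+\sum_{i=0}^l2^i(\lambda-a_i)_+=z .$$

The function $D$ is nondecreasing in each argument, and adding a constant to all arguments adds the same constant to its value. Hence it is $1$-Lipschitz for the maximum norm.

A *polyhedral circuit* computes numbers $y_1,\dots,y_T$ from $x$. Each $y_j$ is obtained by applying either $\max\{\cdot,\cdot\}$ or $-D$ to rational linear forms in $x,y_1,\dots,y_{j-1}$. The output is $y_T$. Linear combinations, minima and absolute values can all be expressed in this way.

**Lemma 2.3** (circuits as lower-level problems). *The output of a polyhedral circuit is the function $\varphi_o$ of a linear instance whose size is polynomial in the encoding length of the circuit.*

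*Proof.* Write the $j$th operation as $\psi_j(x,y_1,\dots,y_{j-1})$ and impose $y_j\ge\psi_j$. For a maximum, this gives two linear inequalities. The constraint $y_j\ge-D(z,a)$ is expressed with additional variables by

$$u_i\ge0,\qquad u_i\ge-y_j-a_i,\qquad -y_j+\sum_i2^iu_i\le z .$$

These variables are uniquely determined when $y_j=-D(z,a)$.

Let the integer $L$ be a Lipschitz constant of all $\psi_j$ for the $\ell_1$ norm. It can be chosen with polynomially many digits. Take the lower-level objective $\sum_j\delta^jy_j$, where $\delta:=1/(3(1+L))$.

Let $\bar y$ be the values computed by the circuit, and let $y$ be feasible, with slacks $e_j:=y_j-\psi_j\ge0$. Induction gives $\sum_{i\le j}|y_i-\bar y_i|\le\sum_{i\le j}(1+L)^{j-i}e_i$. Consequently,

$$y_j-\bar y_j\ge e_j-\sum_{i<j}(1+L)^{j-i}e_i,\qquad\text{and so}\qquad\sum_j\delta^j(y_j-\bar y_j)\ge\frac12\sum_j\delta^je_j .$$

Thus $\bar y$ is the unique minimizer. Take $y_T$ as the upper-level objective. □

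For $t>0$, we say that a bit $\beta$ is *stored at scale $t$* if the numbers $t$ and $t\beta$ have been computed. An integer is stored through the binary digits of its positive and negative parts. A polyhedral circuit can perform the following operations with polynomial overhead.

**(O1) Boolean operations.** Conjunction is the minimum, and negation is subtraction from $t$. If $0<t'\le t$, then $\min\{t\beta,t'\}$ stores $\beta$ at scale $t'$.

**(O2) Multiplication.** If $|z|\le t$, then $\beta z=\max\{-t\beta,\min\{z,t\beta\}\}$. Hence $z$ can be multiplied by a stored integer.

**(O3) Division.** Suppose that $q-1=\sum_i2^i\beta_i$ is stored and $0\le z\le Kt$ for a fixed integer $K$. With $a_i:=K(t-t\beta_i)$, we have $(z/q-a_i)_+=\beta_iz/q$, so $D(z,a)=z/q$. Treating the positive and negative parts of the numerator separately, we can therefore multiply $t$ by any stored fraction.

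**(O4) Rounding.** Fix integers $b,J\ge1$ and a shift $\theta\in\Theta:=\{0,1/J,\dots,(J-1)/J\}$. For $|z|\le t$, put $\nu:=2^b(z/t+1)+\theta$. Start with $\zeta:=t\nu$, which is linear in $(z,t)$. For $i=b+1,\dots,0$, compute

$$\omega_i:=\min\{t,\,2J(\zeta-2^it)_+\}$$

and replace $\zeta$ by $\zeta-2^i\omega_i$. If $\operatorname{dist}(\nu,\mathbb Z)\ge1/(2J)$, the $\omega_i$ store the digits of $\lfloor\nu\rfloor$. They then encode a number $r:=2^{-b}\lfloor\nu\rfloor-1$ with $|r-z/t|\le2^{-b}$. Otherwise we say that the rounding *fails*. For given $z/t$, it fails for at most one $\theta\in\Theta$.

## 3. Convex two-level value functions.

Our aim in this section is to describe the subdifferentials of convex two-level value functions. We consider nonempty rational polytopes $P_k\subseteq\mathbb R^{n_k}$, and "polynomial" means bounded by a polynomial in $k$. We call $(P_k)$ *tractable* if $n_k$ and the encoding lengths of the vertices are polynomial and the following holds. For every polynomial bound on the number of digits of an integer vector $w$, there are Boolean circuits of polynomial size that map $w$ to a vertex of $P_k$ maximizing $\langle w,\cdot\rangle$. Any polynomial-time optimization algorithm supplies such circuits.

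**Theorem 3.1** (subdifferentials of convex two-level value functions). *Let $n_k$ and the encoding lengths of the vertices of $P_k$ be polynomial. Then the following assertions are equivalent:*

(i) *The sequence $(P_k)$ is tractable.*

(ii) *There are linear instances of polynomial size for which $\varphi_o$ is convex and $\partial\varphi_o(0)=P_k$, that is, $\varphi_o=\sigma_{P_k}$.*

The difficulty is that a Boolean circuit reads finitely many digits, whereas convexity has to hold at all real arguments. We use the decomposition of Frank and Tardos [13], store each of its terms at its own scale, and remove rounding failures by taking a median.

*Proof.* We drop the index $k$. Choose an integer $\Delta\ge2$, with polynomially many digits, such that every difference of two vertices has a positive multiple $e\in\mathbb Z^n$ with $\|e\|_1\le\Delta$.

Assume (ii). Then $\sigma_P$ can be evaluated in polynomial time from the instance. For an integer vector $w$, put $Z:=2\Delta$ and $w':=Z^nw+(Z^{n-1},\dots,Z,1)$. By the choice of $\Delta$, the vector $w'$ has a unique maximizing vertex $u$, which also maximizes $w$. The same vertex maximizes $Zw'+e_j$ for each unit vector $e_j$. Hence $u_j=\sigma_P(Zw'+e_j)-\sigma_P(Zw')$, and (i) follows.

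Now assume (i).

*Step 1: an exact formula.* Put $\delta:=1/(4\Delta)$ and $\bar q:=2^{n^2}\delta^{-n}$. Let $b$ be the least integer with $2^{-b}\bar q\le\delta$. By [17, Proposition 1.39], a polynomial-time algorithm maps each $r\in\mathbb Q^n$ to an integer $1\le q\le\bar q$ and a vector $v\in\mathbb Z^n$ with $\|qr-v\|_\infty\le\delta$.

Given $x\in\mathbb R^n$, set $w_1:=x$ and $t_i:=\|w_i\|_\infty$. While $t_i>0$, take any rational $r_i$ with $\|r_i-w_i/t_i\|_\infty\le2^{-b}$. Let $(q_i,v_i)$ be the output of the algorithm on $r_i$, and define

$$w_{i+1}:=q_iw_i-t_iv_i. \tag{3.1}$$

Then $t_{i+1}\le t_i/(2\Delta)$ and $\|v_i\|_\infty\le\bar q$. If a coordinate of $w_i$ is $0$ or $\pm t_i$, the same coordinate of $w_{i+1}/t_i$ is an integer of modulus less than one, and so it vanishes. The support therefore shrinks strictly, and the process stops after at most $n$ stages.

Put $P^0:=P$. Let $m_i$ be the maximum of $\langle v_i,\cdot\rangle$ over $P^{i-1}$, and let $P^i$ be the face on which it is attained. Let $u$ be a vertex of $P^i$ and $u'$ a vertex of $P^{i-1}$ outside $P^i$. The integer multiple $e$ of $u-u'$ chosen above satisfies

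$$q_i\langle w_i,e\rangle=t_i\langle v_i,e\rangle+\langle w_{i+1},e\rangle\ge t_i-t_i/2>0 .$$

Thus $q_i\sigma_{P^{i-1}}(w_i)=t_im_i+\sigma_{P^i}(w_{i+1})$, and consequently

$$\sigma_P(x)=\sum_{i:\,t_i>0}t_i\,\frac{m_i}{q_1\cdots q_i}. \tag{3.2}$$

A vertex maximizing $\sum_{j\le i}(2\Delta\bar q)^{i-j}v_j$ over $P$ maximizes $v_1,\dots,v_i$ lexicographically, so it lies in $P^i$ and determines $m_i$. By (i), a Boolean circuit of polynomial size therefore computes $q_i$, $v_i$ and the $i$th fraction in (3.2) from $r_1,\dots,r_i$, when these are encoded as in (O4). In particular, the $i$th term needs no information from later stages.

*Step 2: a circuit that is usually correct.* Take $J:=4n^2$. For $\theta\in\Theta^n$, we build a polyhedral circuit $\Psi_\theta$ with $n$ stages. Stage $i$ computes $t_i$ and obtains $r_i$ by applying (O4), with shift $\theta_i$, to each coordinate of $w_i$. By (O1), it transfers the digits of $r_1,\dots,r_{i-1}$ to scale $t_i$ and runs the Boolean circuit of Step 1. It then computes (3.1) by (O2) and the $i$th term of (3.2) by (O3). The output is the sum of these terms.

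Call $\theta$ *good for $x$* if no rounding fails at a stage with $t_i>0$. In that case the stages with $t_i=0$ produce only zeros, and $\Psi_\theta(x)=\sigma_P(x)$. Given $x$ and $\theta_1,\dots,\theta_{i-1}$, at most $n$ values of $\theta_i$ cause a first failure at stage $i$. A uniformly random $\theta$ is therefore good for $x$ with probability at least $1-n^2/J=3/4$.

*Step 3: correctness for all real arguments.* Put $K:=2^{b+3}J(2\bar q)^n$. Call two points equivalent if every integer linear form with coefficients of modulus at most $K$ has the same sign at both. Any $l$ linear forms on $\mathbb R^n$ have at most $(2l+1)^n$ sign patterns. Here $l\le(2K+1)^n$, so the logarithm of the number of equivalence classes is polynomial.

We claim that equivalent points have the same good vectors $\theta$. Suppose that no failure has occurred before stage $i$ at either point. Suppose also that $w_i=W_ix$ at both, with the same integer matrix $W_i$, whose entries have modulus at most $(2\bar q)^{i-1}$. The signs of the forms $(w_i)_j\pm(w_i)_{j'}$ determine whether $t_i=0$, and they identify a signed coordinate of $w_i$ equal to $t_i$. If $t_i>0$, the signs of

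$$2^{b+1}J\big((w_i)_j+t_i\big)-l\,t_i,\qquad l=0,\dots,2^{b+2}J,$$

determine whether the rounding fails and, if it does not, the vector $r_i$. All these forms have coefficients of modulus at most $K$. Hence the two runs agree at stage $i$, and (3.1) supplies a common matrix $W_{i+1}$ with the required bound. This proves the claim.

Choose $\theta^1,\dots,\theta^T$ independently and uniformly, with $T$ odd. By Hoeffding's inequality, the probability that at most half of them are good for a given class is at most $e^{-T/8}$. For some polynomial $T$, there is therefore a choice in which a strict majority is good for every $x$. For this choice,

$$\operatorname{median}\{\Psi_{\theta^1}(x),\dots,\Psi_{\theta^T}(x)\}=\sigma_P(x)\qquad\text{for all }x\in\mathbb R^n .$$

The median can be computed by sorting with $O(T^2)$ maxima and minima. Lemma 2.3 now gives (ii). □

As a first consequence, [24, Theorem 3.10] has no extension to convex two-level value functions by linear rules of polynomial size.

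**Corollary 3.2** (necessary and sufficient conditions in the convex case). *For even $k$, there are linear instances of size polynomial in $k$, with $\varphi_o$ convex, for which every linear multiplier rule of accuracy $1$ has size $2^{\Omega(k)}$.*

*Proof.* The perfect matching polytopes of the complete graphs on $k$ nodes are tractable [9]. By Lemma 2.2, a rule of size $N$ that describes such a polytope writes its slack matrix as a sum of $N$ nonnegative matrices of rank at most one. Rothvoss [21] proved that this requires $N=2^{\Omega(k)}$. Apply Theorem 3.1. □

To treat large values of $\rho$, we use the unit ball $\mathbb B_{\rm op}$ of the operator norm on $k\times k$ matrices. We need a polytope close to it over which one can optimize *exactly*.

**Proposition 3.3** (a tractable approximation of the operator norm ball). *There is a tractable sequence of polytopes $P_k=-P_k\subseteq\mathbb R^{k\times k}$ with $\frac12\mathbb B_{\rm op}\subseteq P_k\subseteq\mathbb B_{\rm op}$.*

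*Proof.* Let $n:=k^2$ and consider the convex polynomials

$$H_0(z):=k\operatorname{tr}\big((z^\top z)^k\big),\qquad H(z):=H_0(z)+\|z\|^2 .$$

We have $H\le k/2$ on $\frac12\mathbb B_{\rm op}$ and $H>k$ outside $\mathbb B_{\rm op}$. Choose an integer $M\ge1$ with polynomially many digits such that, within $[-3,3]^n$, the trace of $\nabla^2H_0$ is at most $M$ and the second-order Taylor remainder for an increment $u$ is at most $M\|u\|_\infty^3$ in modulus. Put

$$\delta:=\frac1{24M(n+1)^2},\qquad\kappa:=\frac{\delta}{2(n+1)},\qquad\eta:=\frac{\kappa}{3(M+n)} .$$

Let $\chi_1$ and $\chi_2$ be the piecewise linear interpolants, at the nodes $\eta\mathbb Z$, of the convex functions $a^2$ and $a^2-(|a|-\delta/2+\kappa)_+^2$. Both interpolants are convex and have error at most $\eta^2$.

Let $\Gamma$ be the union of the $n+1$ grids $\delta\big(\mathbb Z^n+\frac j{n+1}(1,\dots,1)\big)$, $j=0,\dots,n$. For $\zeta\in\Gamma\cap[-3,3]^n$, symmetric Gaussian elimination gives in polynomial time a rational decomposition

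$$\tfrac12\nabla^2H_0(\zeta)=\sum_{l=1}^n\pi_le_le_l^\top,\qquad\pi_l\ge0,\qquad\sum_l\pi_l\le M .$$

With $u:=z-\zeta$, define the convex function

$$g_\zeta(z):=H(\zeta)+\langle\nabla H(\zeta),u\rangle+\sum_l\pi_l\chi_1(\langle e_l,u\rangle)+\sum_i\chi_2(u_i).$$

For $z\in(-2,2)^n$ and $\|u\|_\infty\le\delta$, we obtain

$$\Big|g_\zeta(z)-H(z)+\sum_i(|u_i|-\delta/2+\kappa)_+^2\Big|\le M\delta^3+(M+n)\eta^2\le\kappa^2/3. \tag{3.3}$$

On $(-2,2)^n$, set

$$g(z):=\max\{g_\zeta(z)\mid\zeta\in\Gamma,\ \|z-\zeta\|_\infty<\delta/2\}. \tag{3.4}$$

This maximum has at most $n+1$ terms. The cubes of side $\delta$ centered at the points of one grid tile the space. Each coordinate of $z$ lies at distance less than $\kappa$ from the walls of at most one of these $n+1$ tilings. Hence some $\zeta\in\Gamma$ satisfies $\|z-\zeta\|_\infty\le\delta/2-\kappa$, and (3.3) gives $|g-H|\le\kappa^2/3<1/4$.

If $\|z-\zeta\|_\infty=\delta/2$, then (3.3) yields $g_\zeta(z)\le H(z)-2\kappa^2/3<g(z)$. Such terms do not contribute to (3.4) near $z$. Thus, near each $z$, the function $g$ is the maximum of the convex functions that appear in (3.4) at $z$. It follows that $g$ is convex.

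An affine piece that is active at $z$ in a maximizing $g_\zeta$ supports $g$ locally, and hence throughout $(-2,2)^n$. Its coefficients have polynomial encoding length, and it can be found in polynomial time for rational $z$. Therefore

$$P':=\{z\in[-1,1]^n\mid g(z)\le3k/4\}$$

is a polytope defined by inequalities of polynomial encoding length, with a polynomial-time separation algorithm. The same holds for $P_k:=P'\cap(-P')$. For such polytopes, the vertices have polynomial encoding length and an optimal vertex can be found in polynomial time [14, Chapter 6]. The two inclusions follow from the bounds on $H$. □

**Remark 3.4** (comparison with previous work). Extracting digits by piecewise linear operations, and compensating for failures with shifted copies, is familiar from [6]. Medians serve a similar purpose in [19]. Step 3 adapts Adleman's argument [1] to real inputs. Boolean algorithms are transferred to real inputs in [12], in a model that allows discontinuous branching. In Theorem 3.1, every operation is continuous and the result is exact on all of $\mathbb R^n$. The shifts are chosen by the probabilistic method, and the coefficients, although of polynomial encoding length, may differ by exponential factors.

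**Remark 3.5** (virtual extended formulations). Put $\Lambda(e):=\{A^\top\gamma\mid\gamma\ge0,\ e+B^\top\gamma=0\}$. By Hoffman's error bound, $\varphi_o+r\varphi$ is the optimal value function for the objective $c+rd$ over $Ax+By\le0$ when $r$ is large. Duality then gives

$$\varphi_o=\sigma_{\Lambda(c+rd)}-\sigma_{\Lambda(rd)}. \tag{3.5}$$

Every tractable $P_k$ thus satisfies $P_k+\Lambda(rd)=\Lambda(c+rd)$ for two polytopes with extended formulations of polynomial size. In the terminology of [15], all tractable polytopes, including the perfect matching polytopes, have polynomial virtual extension complexity. This measure is compared with ordinary extension complexity in [3], and we claim no priority for the fact that the two can differ.

## 4. The accuracy of multiplier rules.

Both lower bounds in this section follow from one moment inequality. Its proof is related to the use of hypercontractivity in [11]. We write $\|\cdot\|_{L^s}$ for the norm of a random variable and $U$ for a uniformly distributed vector in $\{-1,1\}^n$. Khintchine's inequality states that $\|\langle z,U\rangle\|_{L^s}\le\sqrt s\,\|z\|$ for $s\ge2$.

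**Lemma 4.1** (moment bound). *Let $V$ be a random vector in $\{-1,1\}^n$ with the same distribution as $-V$. Suppose that $\mathbb E\,VV^\top=I$ and that, for some $s\ge2$,*

$$\|\langle z,V\rangle\|_{L^s}\le\beta\|z\|\quad\text{for all }z .$$

*Let $\mathcal R$ be a rule of size $N$ with $\mathbb P(U\in\mathcal R)\ge1/2$. If $\langle x^*,v\rangle\le\alpha$ for all $x^*\in\mathcal R$ and all values $v$ of $V$, then*

$$n\le\sqrt s\,\beta\,\alpha\,(4N)^{1/s}.$$

*Proof.* Take $U$ and $V$ independent, and put $\pi:=\mathbb P(U\in\mathcal R)$. Lemma 2.2, with the $g_i$ extended by zero, gives

$$\mathbf 1_{\mathcal R}(U)\,(\alpha-\langle U,V\rangle)=\sum_{i=1}^Ng_i(U)h_i(V). \tag{4.1}$$

By the symmetry of $V$, every summand lies in $[0,2\alpha]$, and their means $\mu_i$ add up to $\pi\alpha$. Multiply (4.1) by $-\langle U,V\rangle$ and take expectations. Since $\mathbb EV=0$ and $\mathbb E\,VV^\top=I$, we get

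$$\pi n=-\sum_i\big\langle\mathbb E[g_i(U)U],\ \mathbb E[h_i(V)V]\big\rangle .$$

Let $s':=s/(s-1)$. Testing against unit vectors and applying Hölder's inequality bounds the norms of the two expectations by $\sqrt s\,\|g_i\|_{L^{s'}}$ and $\beta\|h_i\|_{L^{s'}}$. By independence,

$$\|g_i\|_{L^{s'}}\|h_i\|_{L^{s'}}=\|g_ih_i\|_{L^{s'}}\le(2\alpha)^{1/s}\mu_i^{1-1/s}.$$

Finally, concavity gives $\sum_i\mu_i^{1-1/s}\le N^{1/s}(\pi\alpha)^{1-1/s}$. Hence $n\le\sqrt s\,\beta\alpha(2N/\pi)^{1/s}$. □

**Theorem 4.2** (lower bound for convex two-level value functions). *For every square $n=k^2$, there is a linear instance with $n$ upper-level variables and size polynomial in $n$ such that $\varphi_o$ is a norm and the following holds. Every linear multiplier rule of size $N$ with*

$$\partial\varphi_o(0)\subseteq\mathcal R\subseteq\rho\,\partial\varphi_o(0)$$

*satisfies*

$$\log_2(4N)\ge\Big(\frac{n^{1/4}}{40\rho}\Big)^{2/3}.$$

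*In particular, for fixed $0<\varepsilon\le1/4$ and large $n$, accuracy $n^{1/4-\varepsilon}$ requires $N\ge2^{n^{\varepsilon/2}}$.*

*Proof.* Apply Theorem 3.1 to the polytopes of Proposition 3.3. The scaled rule $\mathcal R':=20\sqrt k\,\mathcal R$ has size $N$ and satisfies

$$10\sqrt k\,\mathbb B_{\rm op}\subseteq\mathcal R'\subseteq20\rho\sqrt k\,\mathbb B_{\rm op}.$$

View $U$ as a $k\times k$ matrix. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and $\|U\|_{\rm op}$ is at most twice the largest value of $a^\top Ub$ with $a,b$ in the net. Hoeffding's inequality gives

$$\mathbb P(\|U\|_{\rm op}>10\sqrt k)\le81^ke^{-25k/2}<1/2 .$$

Let $V:=\xi\eta^\top$, where $\xi,\eta$ are independent uniform sign vectors in $\mathbb R^k$. This vector is symmetric and has identity covariance. The inequalities of Khintchine and Minkowski yield

$$\|\xi^\top z\eta\|_{L^s}\le\sqrt s\,\Big(\sum_i\|(z\eta)_i\|_{L^s}^2\Big)^{1/2}\le s\|z\| .$$

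Lemma 4.1 thus applies to $\mathcal R'$ with $\beta=s$ and $\alpha=20\rho k^{3/2}$. For $s:=\log_2(4N)$, it gives $\sqrt k\le40\rho\,s^{3/2}$. □

If convexity is dropped, we can determine the best exponent.

**Theorem 4.3** (the optimal exponent without convexity).

(i) *Let $0<\varepsilon<1/2$. For every sufficiently large power of two $n$, there is a linear instance with $n$ upper-level variables and size polynomial in $n$ with the following properties. The set $\widehat\partial\varphi_o(0)$ is a full-dimensional polytope symmetric about the origin, and every linear multiplier rule of accuracy $n^{1/2-\varepsilon}$ has size at least $2^{n^{\varepsilon/2}}$.*

(ii) *Every linear instance for which $\widehat\partial\varphi_o(0)$ is nonempty and symmetric about the origin has a linear multiplier rule of size $O(n)$ and accuracy $2\sqrt n$.*

*Proof.* (i) Let $s$ be the least even integer with $s\ge n^{\varepsilon/2}$. Index the coordinates by the field $\mathbb F_n$, and let $\operatorname{Tr}:\mathbb F_n\to\mathbb F_2$ be the trace. For a uniformly random polynomial $q$ over $\mathbb F_n$ of degree less than $s$, put $V_j:=(-1)^{\operatorname{Tr}q(j)}$.

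By interpolation, any $s$ coordinates of $V$ are independent uniform signs. Adding a constant of trace one to $q$ shows that $V$ is symmetric. Its moments up to order $s$ agree with those of $U$, so it satisfies the assumptions of Lemma 4.1 with $\beta=\sqrt s$.

The range $\mathcal C$ of $V$ has at most $n^s$ elements. Membership in $\mathcal C$ can be decided in polynomial time by linear algebra over $\mathbb F_2$. Put

$$P:=\{x^*\mid\langle x^*,v\rangle\le1\text{ for all }v\in\mathcal C\}.$$

For $x^*\in P$, we have $\|x^*\|^2=\mathbb E\langle x^*,V\rangle^2\le1$. Thus $P$ is a symmetric polytope with the origin in its interior.

Let $t:=\min_j|x_j|$. If $t>0$, the numbers $\min\{t,(x_j)_+\}$ store the signs of $x$ at scale $t$. By (O1), a polyhedral circuit of polynomial size computes the function $\chi$ that equals $t$ when $\operatorname{sign}x\in\mathcal C$ and equals zero otherwise. Lemma 2.3 gives an instance with

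$$\varphi_o(x)=\|x\|_1-(n-1)\chi(x).$$

Since $\varphi_o=1$ on $\mathcal C$, we have $\widehat\partial\varphi_o(0)\subseteq P$. Conversely, let $x^*\in P$. If $\chi(x)=0$, then $\langle x^*,x\rangle\le\|x\|_1=\varphi_o(x)$. Otherwise $v:=\operatorname{sign}x$ lies in $\mathcal C$, and

$$\langle x^*,x\rangle\le t+\|x-tv\|_1=\varphi_o(x).$$

Hence $\widehat\partial\varphi_o(0)=P$.

With $\tau:=2\sqrt{ns\ln n}$, Hoeffding's inequality gives $\mathbb P(U\notin\tau P)\le n^se^{-\tau^2/(2n)}\le1/2$. Let $\mathcal R$ have size $N$ and accuracy $\rho=n^{1/2-\varepsilon}$. Applying Lemma 4.1 to $\tau\mathcal R$ with $\alpha=\tau\rho$, we find that

$$(4N)^{1/s}\ge\frac{n^{\varepsilon}}{2s^{3/2}\sqrt{\ln n}}\ge4$$

for large $n$. Thus $N\ge4^{s-1}\ge2^{n^{\varepsilon/2}}$.

(ii) John's theorem, applied in the linear span of $\widehat\partial\varphi_o(0)$, gives a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\widehat\partial\varphi_o(0)\subseteq\sqrt n\,\mathcal E$. By [2], some projection $\Pi$ of a polyhedron with $O(n)$ inequalities satisfies $\mathcal E\subseteq\Pi\subseteq2\mathcal E$. After introducing slack variables, $\sqrt n\,\Pi$ is the required rule. □

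**Remark 4.4** (the exponent in the convex case). The polytopes in Theorem 4.2 satisfy $\frac12\mathbb B\subseteq P_k\subseteq\sqrt k\,\mathbb B$. The last argument therefore gives a rule of size $O(n)$ and accuracy $4n^{1/4}$, so the exponent $1/4$ is exact for these instances. For arbitrary instances of polynomial size in which $\varphi_o$ is a norm, our results place the best exponent in $[1/4,1/2]$ and do not determine it.

**Remark 4.5** (conditions outside the scope of the bounds). The bounds count every branch of a disjunction. They do not exclude short conditions that use complementarity relations, semidefinite multipliers or universal quantifiers. Indeed, (3.5) shows that, for fixed large $r$, the origin solves (1.1) if and only if

$$x^*+\Lambda(rd)\subseteq\Lambda(c+rd),$$

which is the usual criterion for a difference of sublinear functions. This is system (1.3), required to have a solution $\beta$ for *every* admissible $\gamma$ instead of some $\gamma$. By Theorem 4.2, that quantifier cannot be replaced by polynomially many further multipliers in a linear system, even approximately and even when the upper-level problem is convex.
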